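# Solution sets of concave vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which nonempty compact subsets of $\mathbb R^n$ are solution sets of vector equilibrium problems whose bifunction is continuous and concave in the first variable, with values in $\mathbb R^m$ ordered by a closed, convex, pointed cone with nonempty interior. Putting $r=\min\{m,n\}$, they are exactly the sets whose complement is a union of closed half-flats of dimension $n-r+1$, and each of them arises from a well-posed problem. Their reduced Čech cohomology vanishes from degree $n-\lfloor n/r\rfloor$ on. Under a nondegeneracy condition used by Bianchi, Kassay and Pini to prove well-posedness, it vanishes already from degree $r-1$ on. Both bounds are sharp: if $q$ denotes either of them, every nonempty compact subset of $\mathbb R^q$ is homeomorphic to a solution set in the corresponding class.

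**Keywords** Vector equilibrium problems · Well-posedness · Semiconvex sets · Čech cohomology

**Mathematics Subject Classification** 49K40 · 90C29 · 52A30

## 1 Introduction

Let $D\subseteq\mathbb R^n$ be closed and convex, and let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior. Put $K_0=K\setminus\{0\}$. To a bifunction $f:D\times D\to\mathbb R^m$ vanishing on the diagonal one associates the problem of finding $\overline x\in D$ with

$$f(\overline x,y)\notin -K_0,\qquad \forall y\in D. \tag{VEP}$$

Its solution set is denoted by $S$, and $m$ is called the number of criteria.

Bianchi et al. (2009) gave three sufficient conditions for the well-posedness of (VEP). All three require $S$ to be nonempty and bounded, and $f$ to be $K$-concave in its *first* variable. They also contain the nondegeneracy condition

$$f(x,z)\ne0,\qquad \forall x\in S,\ \forall z\in D\setminus S, \tag{N}$$

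or, in their Theorem 3, a variant which implies (N) when $S$ is closed. Condition (N) holds in every vector optimization problem, that is, whenever $f(x,y)=F(y)-F(x)$.

With one criterion, concavity in the first variable makes $S$ convex. We ask what takes the place of convexity when there are several criteria, and whether (N) affects the answer.

The closest results known to us concern convexity in the *second* variable, which permits linear scalarization. Peleg (1972) and Luc (1985) proved contractibility theorems for efficient point sets of convex sets. Gong (2001) studied connectedness for monotone vector equilibrium problems, and Hieu (2018) estimated the number of components for monotone affine vector variational inequalities. Concavity in the first variable provides no such scalarization. We know of no description of the possible solution sets in this case, even for the Minty vector variational inequality of Giannessi (1998), where $f(x,y)=T(y)(y-x)$.

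We treat continuous bifunctions with nonempty compact solution sets. Throughout the paper,

$$r=\min\{m,n\}.$$

The solution sets turn out to be precisely the nonempty compact $(n-r+1)$-semiconvex sets in the sense of Zelinskii, whatever the cone $K$. Their reduced cohomology vanishes in degrees $j\ge n-\lfloor n/r\rfloor$. For $m\ge2$ this sharp bound grows with $n$, and two criteria suffice to produce every nonempty finite-dimensional compact metric space. Under (N) the sharp bound drops to $r-1$. For instance, a circle can be the solution set of a well-posed concave problem with two criteria, but never of one satisfying (N), however many variables are allowed.

Section 2 fixes the class of problems and provides two tools. Section 3 contains the characterization and the first vanishing theorem. Section 4 deals with (N). It ends with a classification up to homeomorphism, in three particular cases, under a stronger form of (N).

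## 2 Concave problems

We write $a\le b$ if $b-a\in K$, and $a<b$ if $b-a\in\operatorname{int}K$. Norms are Euclidean, and $d(x,C)$ is the distance from $x$ to $C$.

Fix $e\in\operatorname{int}K$ and a linear hyperplane $L\subset\mathbb R^m$ with $L\cap K=\{0\}$. In the splitting $\mathbb R^m=L\oplus\mathbb Re$, the coefficient of $e$ is positive on $K_0$. By compactness of the unit sphere, there is $c>0$ such that

$$h\in L,\quad h+te\in K\quad\Longrightarrow\quad |h|\le ct. \tag{2.1}$$

A map $h:D\to\mathbb R^m$ is *$K$-concave* if $\lambda h(x)+(1-\lambda)h(x')\le h(\lambda x+(1-\lambda)x')$ for all $x,x'\in D$ and $\lambda\in[0,1]$.

**Definition 1** We call (VEP) a *concave problem* if

(i) $f$ is continuous on $D\times D$;

(ii) $f(\cdot,y)$ is $K$-concave for every $y\in D$;

(iii) $S$ is nonempty and compact.

The next notions are those of Bianchi et al. (2009), written in sequential form. They go back, for optimization problems, to Bednarczuk (1994) and Miglierina and Molho (2003). Let $\phi(x)$ be the set of $\le$-minimal elements of $f(x,D)$, so that $x\in S$ if and only if $0\in\phi(x)$. For $\varepsilon\in K$ put

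$$S(\varepsilon)=\{x\in D:\ \phi(x)\cap(K-\varepsilon)\ne\emptyset\}.$$

**Definition 2** Let $S\neq\emptyset$. The problem is *M-well-posed* if $d(0,\phi(x_k))\to0$ implies $d(x_k,S)\to0$. It is *B-well-posed* if $d(x_k,S)\to0$ whenever $x_k\in S(\varepsilon_k)$, $\varepsilon_k\in K$ and $\varepsilon_k\to0$.

B-well-posedness implies M-well-posedness (Bianchi et al. 2009, Proposition 3). The following criterion will cover the problems in our realization theorems.

**Proposition 1** *Let $D$ be compact, $f$ continuous and $S\ne\emptyset$. If for every $x\in D\setminus S$ there is $y\in D$ with $f(x,y)<0$, then (VEP) is B-well-posed.*

*Proof* Otherwise there are $\varepsilon_k\to0$ and $x_k\in S(\varepsilon_k)$ with $x_k\to x\in D\setminus S$. Take $w_k\in\phi(x_k)$ with $-\varepsilon_k\le w_k$, and $y$ with $f(x,y)<0$. For large $k$ we have $f(x_k,y)<-\varepsilon_k\le w_k$, against the minimality of $w_k$. □

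Supergradients of concave operators at interior points are classical (see Zowe 1974). We need an approximate version which also holds on the boundary.

**Proposition 2** *Let $h:D\to\mathbb R^m$ be continuous and $K$-concave. For every $z\in D$ and $\delta>0$ there is $A\in\mathbb R^{m\times n}$ such that*

$$h(x)\le h(z)+A(x-z)+\delta e,\qquad\forall x\in D.$$

*Proof* We may assume that $D$ is not a singleton. The dual cone of $K$ contains a basis $\ell_1,\dots,\ell_m$, and each $\ell_i\circ h$ is concave. Hence $h$ is locally Lipschitz on the relative interior $\operatorname{ri}D$, and differentiable, relative to the affine hull of $D$, on a dense subset of $\operatorname{ri}D$.

For $x,w\in D$ and $t\in(0,1]$, concavity gives

$$h(x)-h(w)\le t^{-1}\big(h(w+t(x-w))-h(w)\big).$$

At a point $w$ of differentiability we let $t\to0$ and obtain

$$h(x)\le h(w)+A_w(x-w),\qquad\forall x\in D, \tag{2.2}$$

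where $A_w$ is the derivative, extended by zero in the directions orthogonal to $D$. These matrices are locally bounded and $K$ is closed. Passing to limits, we find a matrix satisfying (2.2) at every $w\in\operatorname{ri}D$.

Fix $z_0\in\operatorname{ri}D$ and put $w_t=z+t(z_0-z)$. Let $0<t\le1/2$ and $A=A_{w_t}$. Since $w_{2t}-w_t=w_t-z$, (2.2) yields $-A(w_t-z)\le h(w_t)-h(w_{2t})$. Using (2.2) again,

$$h(x)\le A(x-z)+2h(w_t)-h(w_{2t}),\qquad\forall x\in D.$$

By continuity, $2h(w_t)-h(w_{2t})\le h(z)+\delta e$ for small $t$. □

## 3 Relationship between solution sets and semiconvex sets

The following notion comes from generalized convexity (see Zelinskii et al. 2015; Osipchuk 2020).

**Definition 3** Let $1\le k\le n$. A *half-flat of dimension $k$* is a set $p+V+\mathbb R_+v$, where $V$ is a linear subspace of dimension $k-1$, $v\notin V$ and $\mathbb R_+=[0,+\infty)$. A set $C\subseteq\mathbb R^n$ is *$k$-semiconvex* if every point outside $C$ lies in a half-flat of dimension $k$ disjoint from $C$.

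By shrinking the half-flat, the given point can always be taken as $p$. A compact set is $n$-semiconvex exactly when it is convex.

**Proposition 3** *Let $C\subset\mathbb R^n$ be compact and disjoint from the half-flat $p+V+\mathbb R_+v$ of dimension $n-r+1$. Then there is $A\in\mathbb R^{m\times n}$ such that*

$$Av=-e,\qquad A(s-p)\notin-K,\quad\forall s\in C. \tag{3.1}$$

*Proof* Write $\mathbb R^n=V\oplus\mathbb Rv\oplus W$. Since $\dim W=r-1\le\dim L$, there is an injective linear map $J:W\to L$. For $N\in\mathbb N$ define

$$A_N(\xi+tv+w)=NJw-te,\qquad \xi\in V,\ t\in\mathbb R,\ w\in W.$$

Suppose that no $A_N$ satisfies (3.1). By (2.1), there are points $p+\xi_N+t_Nv+w_N\in C$ with $N|Jw_N|\le ct_N$. The numbers $t_N$ are nonnegative and bounded, so $w_N\to0$. A cluster point of this sequence lies both in $C$ and in the half-flat, a contradiction. □

**Theorem 1** *For a nonempty compact set $C\subset\mathbb R^n$ the following are equivalent:*

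(i) *$C$ is the solution set of a concave problem with ordering cone $K$;*

(ii) *$C$ is $(n-r+1)$-semiconvex;*

(iii) *for every closed ball $D$ with $C\subset\operatorname{int}D$ there is a $C^\infty$ map $T:\mathbb R^n\to\mathbb R^{m\times n}$ such that the problem on $D$ with $f(x,y)=T(y)(y-x)$ has solution set $C$ and is B-well-posed.*

*Proof* (i) ⟹ (ii) Let $p\notin C=S$. If $p\notin D$, a closed half-space contains $p$ and misses $D$, and we are done. Otherwise, take $y\in D$ with $f(p,y)\in-K_0$. Necessarily $y\ne p$. We shall use the inclusion $K+K_0\subseteq K_0$, which holds because $K$ is pointed.

Suppose first that $m\ge n$. If $x=p+t(p-y)\in D$ with $t\ge0$, concavity and $f(y,y)=0$ give $(1+t)^{-1}f(x,y)\le f(p,y)$. Hence $x\notin S$. The ray $p+\mathbb R_+(p-y)$ is therefore the required half-flat.

Suppose now that $m<n$. For $s\in S$ we have $f(s,y)-f(p,y)\notin-K$, since otherwise $f(s,y)\in-K_0$. By compactness there is $\delta>0$ such that

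$$f(s,y)-f(p,y)-\delta e\notin-K,\qquad\forall s\in S.$$

Proposition 2, applied to $f(\cdot,y)$ at $p$, then gives a matrix $A$ with $A(s-p)\notin-K$ for all $s\in S$. If $A$ is surjective, choose $v$ with $Av=-e$. The half-flat $p+\ker A+\mathbb R_+v$ has dimension $n-m+1$ and misses $S$. If $A$ is not surjective, the flat $p+\ker A$ misses $S$ and has dimension at least $n-m+1$.

(ii) ⟹ (iii) For each $p\in D\setminus C$ choose $A_p$ and $v_p$ satisfying (3.1), with $p-\tau v_p\in\operatorname{int}D$ for all small $\tau>0$. At interior points use Proposition 3. At boundary points let $v_p$ be the outer unit normal and $A_px=-\langle v_p,x\rangle e$.

For small $\tau>0$, the point $y=p-\tau v_p$ satisfies $A_p(p-y)=-\tau e<0$ and $A_p(C-y)\cap(-K)=\emptyset$. Both conditions are open. Hence there are an open ball $W_p\ni p$ and a nonempty open ball

$$B_p\subseteq\{y\in D:\ |y-p|<d(p,C)/2\}$$

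such that

$$A_p(x-y)<0,\qquad A_p(s-y)\notin-K,\qquad \forall x\in W_p,\ s\in C,\ y\in B_p. \tag{3.2}$$

For each integer $k$, cover the compact set $\{p\in D:2^{-k-1}\le d(p,C)\le2^{-k}\}$ by finitely many $W_p$ with $p$ in that set. This produces a sequence $\{p_j\}$ with $d(p_j,C)\to0$, for which the sets $W_{p_j}$ cover $D\setminus C$. The family $\{B_{p_j}\}$ is locally finite in $\mathbb R^n\setminus C$.

Choose distinct points $y_j\in B_{p_j}$. Each is isolated among the others, so they are the centres of pairwise disjoint closed balls $B_j'\subset B_{p_j}$. Let $\beta_j\ge0$ be smooth and supported in $B_j'$, with $\beta_j(y_j)>0$. Scale it so that all derivatives of $\beta_jA_{p_j}$ of order at most $j$ are bounded by $2^{-j}$. Then

$$T=-\sum_j\beta_jA_{p_j}$$

is of class $C^\infty$. We have $f(x,y)=\beta_j(y)A_{p_j}(x-y)$ for $y\in B_j'$, and $f(x,y)=0$ for $y$ outside these balls.

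By (3.2), every point of $C$ is a solution, while $f(x,y_j)<0$ for $x\in W_{p_j}\cap D$. Thus $S=C$, and Proposition 1 applies.

(iii) ⟹ (i) The bifunction in (iii) is continuous and affine in $x$. □

We turn to the topology of these sets. From now on $\tilde H^j$ denotes reduced Čech cohomology with integer coefficients, and $\mathbb S^k$ is the $k$-sphere. We use two standard facts (see Spanier 1966, Chap. 6). The cohomology of a decreasing intersection of compact sets is the direct limit of their cohomology groups. Moreover, for a nonempty compact set $C\subset\mathbb R^n\subset\mathbb S^n$, Alexander duality gives

$$\tilde H^j(C)\cong\tilde H_{n-1-j}(\mathbb S^n\setminus C), \tag{3.3}$$

with reduced singular homology on the right. In particular, $\tilde H^j(C)=0$ for $j\ge n$.

The next proposition is a real counterpart of the vanishing theorem of Diederich and Fornæss (1985) for $q$-complete domains with corners. The use of Mayer–Vietoris sequences follows the idea of Matsumoto (2002). The first step is akin to the subadditivity of Leray numbers proved by Kalai and Meshulam (2006).

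**Proposition 4** *Let each of $Z_1,\dots,Z_N\subset\mathbb R^n$ be a union of $r$ convex polytopes, possibly empty. Then $\tilde H^j(Z_1\cap\dots\cap Z_N)=0$ for all $j\ge q:=n-\lfloor n/r\rfloor$.*

*Proof* For $a\ge0$, say that a compact polyhedron $P$ has *level at most $a$* if $\tilde H^j(P)=0$ for all $j\ge a$. The empty set has cohomology only in degree $-1$, so its level is at most $0$. We use the exact sequence

$$\tilde H^{j-1}(P')\oplus\tilde H^{j-1}(P'')\to\tilde H^{j-1}(P'\cap P'')\to\tilde H^j(P'\cup P'')\to\tilde H^j(P')\oplus\tilde H^j(P'').$$

Taking $P'=P_1\cup\dots\cup P_{l-1}$ and $P''=P_l$, induction on $l$ gives:

(∗) If the intersection of every nonempty subfamily of $P_1,\dots,P_l$ has level at most $a$, then $P_1\cup\dots\cup P_l$ has level at most $a+l-1$.

1. The intersection of a convex polytope with any $k$ of the sets $Z_i$ has level at most $k(r-1)$. This is clear for $k=0$. For the inductive step, split the last set into its $r$ convex pieces and apply (∗) with $a=(k-1)(r-1)$ and $l=r$.

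2. Suppose that the assertion fails. Take a smallest nonempty subfamily, say $Z_1,\dots,Z_k$, whose intersection has $\tilde H^j\ne0$ for some $j\ge q$. By step 1, $j<k(r-1)$. For $1\le l\le k$ put

$$X_l=(Z_1\cup\dots\cup Z_l)\cap\bigcap_{l<i\le k}Z_i .$$

If $l<k$, then $X_{l+1}=P'\cup P''$ and $X_l=P'\cap P''$, where

$$P'=(Z_1\cup\dots\cup Z_l)\cap\bigcap_{l+1<i\le k}Z_i,\qquad P''=\bigcap_{l<i\le k}Z_i .$$

By minimality, $P''$ has level at most $q$. Since $P'$ does not involve $Z_{l+1}$, minimality and (∗) show that it has level at most $q+l-1$. Hence the map $\tilde H^{j+l-1}(X_l)\to\tilde H^{j+l}(X_{l+1})$ is injective.

Starting from $\tilde H^j(X_1)\neq0$, we get $\tilde H^{j+k-1}(X_k)\ne0$, so $k\le n-j$. Therefore $j<(n-j)(r-1)$. This means $j<n-n/r\le q$, a contradiction. □

**Theorem 2** *Let $q=n-\lfloor n/r\rfloor$.*

(i) *The solution set of every concave problem satisfies $\tilde H^j(S)=0$ for all $j\ge q$.*

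(ii) *Every nonempty compact subset of $\mathbb R^q$ is homeomorphic to the solution set of a B-well-posed concave problem in $\mathbb R^n$ with ordering cone $K$.*

*Proof* (i) Let $Q$ be a cube containing $S$, and let $p\notin S$. Apply Theorem 1, and then Proposition 3 with the cone $\mathbb R^r_+\subset\mathbb R^r$ in place of $K$. We obtain linear functionals $\lambda_1,\dots,\lambda_r$ and, by compactness, a number $\delta>0$ such that

$$S\subseteq Z_p:=\{x\in Q:\ \max_i\lambda_i(x-p)\ge\delta\}.$$

The set $Z_p$ is a union of $r$ convex polytopes and does not contain $p$. By the Lindelöf property, $S$ is the intersection of countably many such sets. The assertion follows from Proposition 4 by passing to the direct limit.

(ii) Write $n=ar+b$ with $a\ge1$ and $0\le b\le r-1$, so that $q=a(r-1)+b$. Use coordinates $(u_1,t_1,\dots,u_a,t_a,w)$ in $\mathbb R^n$, with $u_i\in\mathbb R^{r-1}$, $t_i\in\mathbb R$ and $w\in\mathbb R^b$. The set

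$$M=\{t_i=|u_i|^2,\ i=1,\dots,a\}$$

is homeomorphic to $\mathbb R^q$. By Theorem 1, it suffices to show that every $C\subseteq M$ is $(n-r+1)$-semiconvex.

Let $p=(\bar u_1,\bar t_1,\dots,\bar u_a,\bar t_a,\bar w)\notin C$. If $\bar t_i>|\bar u_i|^2$ for some $i$, the half-flat $\{u_i=\bar u_i,\ t_i\ge\bar t_i\}$ contains $p$, misses $M$ and has dimension $n-r+1$. The case $\bar t_i<|\bar u_i|^2$ is symmetric. If $p\in M$, consider

$$\Big\{w=\bar w,\quad \sum_{i=1}^a\big(t_i-2\langle\bar u_i,u_i\rangle+|\bar u_i|^2\big)\le0\Big\}.$$

This is a half-flat of dimension $n-b\ge n-r+1$. On $M$ the sum equals $\sum_i|u_i-\bar u_i|^2$, so the half-flat meets $M$ only at $p$. It contains a half-flat of dimension $n-r+1$ through $p$, which misses $C$. □

For $q\ge1$, the sphere $\mathbb S^{q-1}$ shows that the bound in (i) cannot be lowered. For $m=2\le n$ we have $q=\lceil n/2\rceil$. Every finite-dimensional compact metric space embeds in a Euclidean space, so each nonempty one is homeomorphic to the solution set of a B-well-posed concave problem with two criteria.

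*Example 1* Let $n=3$ and $m=2$. A round circle is not the solution set of a concave problem, since it meets every closed half-plane containing its centre. The bent circle $\{(u,u^2,w):u^2+w^2=1\}$ lies in $M$, and hence is the solution set of a smooth B-well-posed Minty vector variational inequality.

## 4 Nondegeneracy and the topology of the solution set

The bifunctions constructed in Theorem 1 vanish for many values of the second variable. In general this cannot be avoided. The reason is that (N) allows the separating matrices of Sect. 3 to be chosen continuously on the whole complement of $S$.

**Proposition 5** *Let (VEP) be a concave problem satisfying (N), and put $U=\mathbb R^n\setminus S$. There is a $C^\infty$ map $A:U\to\mathbb R^{m\times n}$ such that*

$$A(z)(s-z)\notin-K,\qquad\forall s\in S,\ \forall z\in U. \tag{4.1}$$

*Proof* Let $\pi$ be the metric projection onto $D$, and define on $S\times U$ the continuous map

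$$g_0(s,z)=f(s,\pi z)+d(z,D)e.$$

It takes no value in $-K$. For $z\in D$ this follows from $s\in S$ and (N). For $z\notin D$, the relation $g_0(s,z)\le0$ would give $f(s,\pi z)<0$, against $s\in S$.

The function $\delta(z)=(2|e|)^{-1}\min_{s\in S}d(g_0(s,z),-K)$ is therefore positive and continuous, and

$$g(s,z):=g_0(s,z)-\delta(z)e\notin-K,\qquad\forall s\in S,\ \forall z\in U.$$

For each $z\in U$ there is a matrix $A$ such that

$$g(s,z)<A(s-z),\qquad\forall s\in S. \tag{4.2}$$

If $z\in D$, apply Proposition 2 to $f(\cdot,z)$ at $z$, with $\delta(z)/2$. If $z\notin D$, take $Ax=N\langle\pi z-z,x\rangle e$ with $N$ large. This works because $\langle\pi z-z,s-z\rangle\ge|\pi z-z|^2>0$ and $g(S,z)$ is bounded.

Since $S$ is compact, a matrix satisfying (4.2) at $z$ also satisfies it at all nearby points. For fixed $z$, condition (4.2) is convex in $A$. A smooth partition of unity on $U$ thus gives a $C^\infty$ map satisfying (4.2) everywhere, and (4.1) follows. □

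**Theorem 3** *If a concave problem satisfies (N), then $\tilde H^j(S)=0$ for all $j\ge r-1$.*

*Proof* If $m\ge n$, then $r-1=n-\lfloor n/r\rfloor$ and Theorem 2 applies. Let $m<n$, take $U$ and $A$ from Proposition 5, and put $\hat U=U\cup\{\infty\}=\mathbb S^n\setminus S$. We claim that, for $0\le i\le n-m$, every continuous map $\sigma:\mathbb S^i\to\hat U$ is homotopic in $\hat U$ to the constant map $\infty$.

As $\hat U$ is open, we may assume that $\sigma$ is smooth. Its image has measure zero, since $i<n$. After a small rotation of $\mathbb S^n$ we may also assume that $\sigma(\mathbb S^i)\subset U$.

The set $\Sigma$ of $m\times n$ matrices of rank less than $m$ is a finite union of smooth manifolds, each of codimension at least $n-m+1>i$. Consequently,

$$\{R-A(\sigma(\theta)):\ R\in\Sigma,\ \theta\in\mathbb S^i\}$$

has measure zero in $\mathbb R^{m\times n}$. For any matrix $E$ outside this set, $G(\theta)=A(\sigma(\theta))+E$ has rank $m$ for all $\theta$. By (4.1) and compactness, we can take $E$ so small that

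$$G(\theta)(s-\sigma(\theta))\notin-K,\qquad\forall s\in S,\ \forall\theta\in\mathbb S^i. \tag{4.3}$$

The vector

$$v(\theta)=-G(\theta)^\top\big(G(\theta)G(\theta)^\top\big)^{-1}e$$

depends continuously on $\theta$ and satisfies $G(\theta)v(\theta)=-e$. In particular, it never vanishes. By (4.3), $\sigma(\theta)+tv(\theta)\notin S$ for all $t\ge0$. As $t\to+\infty$, these maps converge uniformly to $\infty$ in $\mathbb S^n$. This proves the claim.

Thus $\hat U$ is $(n-m)$-connected, and the Hurewicz theorem gives $\tilde H_i(\hat U)=0$ for $i\le n-m$. By (3.3), $\tilde H^j(S)=0$ for $j\ge m-1$. □

*Remark 1* Continuity of $f$ in the first variable alone would not suffice. In the proof of Theorem 1, redefine $T(y)=-A_y$ at every $y\in D\setminus C$ where $T(y)=0$. The bifunction is still affine in $x$, the solution set is still $C$, and (N) now holds by (3.1) and (3.2). The bent circle of Example 1 then violates the conclusion of Theorem 3.

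The bound in Theorem 3 is sharp, even among the monotone problems covered by Theorem 1 of Bianchi et al. (2009). Our examples satisfy the stronger condition

$$f(x,z)\neq0,\qquad\forall x\in S,\ \forall z\in D\setminus\{x\}. \tag{N*}$$

In vector optimization, (N\*) says that each minimal value is attained only once.

**Theorem 4** *Let $C\subset\mathbb R^{r-1}$ be nonempty and compact. There is a concave problem on a compact set $D\subset\mathbb R^n$, with ordering cone $K$, such that*

(i) *$S=C\times\{0\}$, and the problem is B-well-posed;*

(ii) *condition* (N\*) *holds;*

(iii) *$f$ is monotone, i.e., $f(x,y)+f(y,x)\le0$ for all $x,y\in D$;*

(iv) *$\phi$ has nonempty compact values and is continuous in the Hausdorff metric.*

*In particular, all the assumptions of Theorem 1 in Bianchi et al. (2009) are satisfied.*

*Proof* Let $B\subseteq\mathbb R^{r-1}$ be a closed ball containing $C$. Let $B'\subset\mathbb R^{n-r+1}$ be the closed ball with centre $0$ and radius $1/2$, and put $D=B\times B'$. Choose a linear map $J:\mathbb R^{r-1}\to L$ with $|Ju|\ge2c|u|$ for all $u$. For $x=(u,a)$ and $y=(v,b)$ in $D$, define

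$$f(x,y)=J(v-u)+\big(|b|^2-|a|^2-d(v,C)\,|b-a|\big)e.$$

This bifunction is continuous, vanishes on the diagonal, is $K$-concave in $x$, and satisfies (iii). The function

$$\gamma(a,v)=\min_{b\in B'}\big(|b|^2-|a|^2-d(v,C)\,|b-a|\big)$$

is continuous. It is $1$-Lipschitz in $v$, because $|b-a|\le1$. We claim that

$$\phi(x)=\{J(v-u)+\gamma(a,v)e:\ v\in B\}. \tag{4.4}$$

The right-hand side is contained in $f(x,D)$, and every element of $f(x,D)$ lies above one of its points. It remains to check that two distinct points of it are never comparable. If

$$J(v-v')+\big(\gamma(a,v)-\gamma(a,v')\big)e\in K,$$

then (2.1) gives $2|v-v'|\le\gamma(a,v)-\gamma(a,v')\le|v-v'|$, so $v=v'$. This proves (4.4), and (iv) follows by uniform continuity.

By (4.4), $x=(u,a)$ is a solution if and only if $\gamma(a,u)=0$. This equality holds when $a=0$ and $u\in C$. In all other cases $\gamma(a,u)<0$: take $b=0$ if $a\ne0$, and a small $b\ne0$ if $a=0$ and $u\notin C$. Hence $S=C\times\{0\}$. For $x\notin S$ the set $f(x,D)$ contains $\gamma(a,u)e<0$, so Proposition 1 completes the proof of (i).

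Finally, let $x=(u,0)\in S$ and $f(x,(v,b))=0$. The component in $L$ gives $v=u\in C$, and the coefficient of $e$ then gives $b=0$. This proves (ii). □

Under (N\*) there is a further obstruction, which leads to a classification up to homeomorphism in several cases.

**Corollary 1** *Let $m\ge2$, and let $X$ be a nonempty compact metric space. Assume one of the following:*

(a) *$m=2$;*

(b) *$m=3$, and $X$ is connected and locally connected;*

(c) *$X$ is a polyhedron of dimension $k$, and $2(m-1)\ge3(k+1)$.*

*Then $X$ is homeomorphic to the solution set of a concave problem satisfying* (N\*)*, with ordering cone $K$ and some number of variables, if and only if $X$ embeds in $\mathbb R^{m-1}$.*

*Proof* Sufficiency is Theorem 4 with $n=m$. For necessity, let $x\ne x'$ be points of $S$, and put

$$z=(x+x')/2,\qquad w=f(x,z),\qquad w'=f(x',z).$$

By (N\*), neither $w$ nor $w'$ lies in $-K$. By concavity, $w+w'\le0$. If $w\le w'$, then $2w\le w+w'\le0$, which is impossible. The same argument excludes $w'\le w$. Hence $w-w'\notin\mathbb Re$. Projecting $w-w'$ onto $L$ along $e$ and normalizing, we obtain a continuous map

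$$\psi:\{(x,x')\in S\times S:\ x\ne x'\}\to\mathbb S^{m-2},\qquad\psi(x',x)=-\psi(x,x').$$

A compact $k$-dimensional polyhedron admitting such a map embeds in $\mathbb R^{m-1}$ if $2(m-1)\ge3(k+1)$ (Weber 1967). A connected, locally connected compact metric space admitting such a map into $\mathbb S^1$ embeds in $\mathbb R^2$ (Skopenkov 1998). This settles (c) and (b).

In case (a), assign to each pair $\{x,x'\}$ of distinct points the element $x$ for which $\psi(x,x')=1$, and to each singleton its element. This choice is continuous, that is, it is a weak selection. A compact Hausdorff space with a weak selection is orderable (van Mill and Wattel 1981), and a compact metrizable orderable space embeds in $\mathbb R$. □

For example, the least number of criteria for which a connected nonplanar finite graph is homeomorphic to the solution set of a concave problem satisfying (N\*) is four. Without nondegeneracy it is two, by Theorem 2.

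Two questions remain open. We do not know whether (N\*) forces $S$ to embed in $\mathbb R^{m-1}$ outside the cases of Corollary 1. Moreover, Theorem 2 of Bianchi et al. (2009) also assumes $\phi(x)\subseteq f(x,S)$ for $x\notin S$. Theorem 3 above applies to concave problems satisfying (N) and this further assumption, but we do not know whether its bound remains sharp for them.

## References

Bednarczuk E (1994) An approach to well-posedness in vector optimization: consequences to stability. Control Cybern 23:107–122

Bianchi M, Kassay G, Pini R (2009) Well-posedness for vector equilibrium problems. Math Meth Oper Res 70:171–182

Diederich K, Fornæss JE (1985) Smoothing $q$-convex functions and vanishing theorems. Invent Math 82:291–305

Giannessi F (1998) On Minty variational principle. In: New trends in mathematical programming. Kluwer, Dordrecht, pp 93–99

Gong XH (2001) Efficiency and Henig efficiency for vector equilibrium problems. J Optim Theory Appl 108:139–154

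Hieu VT (2018) Numbers of the connected components of the solution sets of monotone affine vector variational inequalities. arXiv:1803.00198

Kalai G, Meshulam R (2006) Intersections of Leray complexes and regularity of monomial ideals. J Combin Theory Ser A 113:1586–1592

Luc DT (1985) Structure of the efficient point set. Proc Am Math Soc 95:433–440

Matsumoto K (2002) On the cohomological completeness of $q$-complete domains with corners. Nagoya Math J 168:105–112

Miglierina E, Molho E (2003) Well-posedness and convexity in vector optimization. Math Meth Oper Res 58:375–385

Osipchuk TM (2020) On semiconvex sets in the plane. arXiv:2002.03422

Peleg B (1972) Topological properties of the efficient point set. Proc Am Math Soc 35:531–536

Skopenkov A (1998) On the deleted product criterion for embeddability in $\mathbb R^m$. Proc Am Math Soc 126:2467–2476

Spanier EH (1966) Algebraic topology. McGraw-Hill, New York

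van Mill J, Wattel E (1981) Selections and orderability. Proc Am Math Soc 83:601–605

Weber C (1967) Plongements de polyèdres dans le domaine métastable. Comment Math Helv 42:1–27

Zelinskii Y, Vyhovska I, Stefanchuk M (2015) Generalized convex sets and shadows problem. arXiv:1501.06747

Zowe J (1974) Subdifferentiability of convex functions with values in an ordered vector space. Math Scand 34:69–83
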